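# A SCALE-FREE PENALTY METHOD FOR THE LOG INTENSITY OF A COUNTING PROCESS: THE CRITICAL ORDER IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithm of an intensity on a $d$-dimensional cube is estimated with a Sobolev penalty of order $d/2$ and weight $k$. The data are a Poisson process, an i.i.d. sample, or the Nelson–Aalen measure of a multiplicative intensity model with exposure bounded below. The penalized likelihood is unbounded, but for $k>1$ the estimator exists as the limit of the estimators for binned data. We bound its normalized squared Hellinger risk by a constant times the sum of $1/k$, a Kullback approximation error and dilation-invariant roughness terms. The constant depends only on $d$, and the intensity need not be bounded above or below. For Poisson and i.i.d. data this gives the minimax rate on Sobolev balls of order $d/2$. For a continuous log intensity of finite roughness, with undersmoothing and a stable exposure, the log estimator is asymptotically normal outside a vanishing fraction of points. Its variance involves neither the intensity nor the dimension. Quadratic Sobolev penalties of lower order do not smooth as the bins shrink, and those of higher order fail on a two-scale family for every choice of weight.

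*Key words and phrases*: Penalized likelihood, counting processes, multiplicative intensity, critical Sobolev space, logarithmic energy, nearest neighbours, oracle inequality.

## 1. Introduction

This paper asks whether a penalized likelihood estimator with one smoothing parameter can follow an intensity through many orders of magnitude.

Antoniadis (1989) carried the logarithmic penalty method of Silverman (1982) over to the multiplicative intensity model of Aalen (1978). He weighted the likelihood by the reciprocal of the exposure and allowed Sobolev penalties of any real order $m>1$. Part of his case for the estimator was that it adjusts to the local density of the jumps. Later theory for penalized log densities and log hazards includes Cox and O'Sullivan (1990), Gu and Qiu (1993), Gu (1996) and Huang and Su (2021). In $d$ variables this theory requires $2m>d$, and its constants depend on upper and lower bounds for the unknown function. It therefore does not tell how far the local adjustment goes. Eggermont and LaRiccia (1999) dispense with lower bounds for Good's square root penalty, by comparison with a kernel estimator of fixed window. Very inhomogeneous intensities have instead been handled by selection or thresholding, as in Baraud and Birgé (2009) and Reynaud-Bouret *et al.* (2011).

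A heuristic points to the answer. By the equivalent kernel calculation of Silverman (1984), a penalty of order $m$ and weight $\lambda$ has window $(\lambda/u(x))^{1/2m}$ where events occur at rate $u(x)$. This window holds about $\lambda^{d/2m}u(x)^{1-d/2m}$ events. That number is free of $u(x)$ only if $2m=d$. At this order, however, point evaluation is not continuous and the penalized likelihood has no maximizer.

We show that the estimator of order $d/2$ nevertheless exists and has the property that the heuristic suggests. Let $f$ be the normalized intensity, $n$ the expected weighted number of events and $k$ the penalty weight. Under the sampling assumption of Section 2, for $1<k\le n$,

$$
E\int(\hat f^{1/2}-f^{1/2})^2\le C_d\Big[\frac1k+\inf_\theta\Big\{K(f,e^\theta)+\frac{kJ(\theta)+V(\theta)}{n}\Big\}\Big]. \tag{1.1}
$$

Here $K$ is the Kullback divergence and $J$ is the penalty. The term $V$ is zero for $d\le2$ and equals $\int|\nabla\theta|^d$ for $d\ge3$. Both $J$ and $V$ are invariant under dilations, and nothing is assumed about $f$. The term $1/k$ is the relative variance of the $k$-nearest neighbour estimator of Loftsgaarden and Quesenberry (1965). Under the conditions of Section 5, this correspondence holds with the exact constant for Poisson data.

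Several ingredients have earlier sources. Periwal (1997, 1999) sought a locally determined smoothing scale by formal geometric arguments. For $d=2$ our estimating equation is Liouville's equation with point sources, whose existence threshold is classical (Vázquez (1983), Troyanov (1991)). Entropy duals of likelihood problems appear in Koenker and Mizera (2010), and error bounds through a duality gap go back to Prager and Synge (1947). We also use the truncation of point charges from Coulomb gas theory (Serfaty (2015)), a decomposition over balls like that of Fefferman and de la Llave (1986), coverings in the manner of Solomyak (1994), and the variable windows of Breiman *et al.* (1977). To our knowledge, (1.1) has no precedent for penalized likelihood.

Section 2 fixes the model and Section 3 constructs the estimator. Section 4 proves (1.1) and its consequences, and Section 5 treats asymptotic normality. Section 6 gives examples and shows what fails at the other orders.

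## 2. Formulation of the model—notation and conventions

Let $D=[0,1]^d$. Absolutely continuous measures are identified with their densities. Unless otherwise stated, $C$ denotes constants depending only on $d$. For nonnegative integrable $g,q$, put

$$
H^2(g,q)=\int_D(\sqrt g-\sqrt q)^2,\qquad K(g,q)=\int_D\{g\log(g/q)-g+q\}.
$$

Then $H^2\le K$. We say that $\eta$ has *finite entropy* if $\int|\eta|\log_+|\eta|<\infty$, and that it is *neutral* if its total mass is zero.

### 2.1 *The observations*

ASSUMPTION A. The observation is a finite sum $\nu=\sum_i a_i\delta_{X_i}$, with distinct $X_i\in D$ and $0<a_i\le1$. There is an integrable $u\ge0$ such that, for all bounded measurable $\varphi$,

$$
E\exp\int\varphi\,d\nu\le\exp\int(e^\varphi-1)u . \tag{2.1}
$$

We write $n=\int u$, $f=u/n$ and $\xi=\nu-u$. Replacing $\varphi$ by $t\varphi$ and expanding at $t=0$ gives

$$
E\int\varphi\,d\xi=0,\qquad E\Big(\int\varphi\,d\xi\Big)^2\le\int\varphi^2u. \tag{2.2}
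$$

Truncation extends (2.1) and (2.2) to unbounded $\varphi$ for which the right sides are finite.

Assumption A holds for a Poisson process of intensity $u$. Since $1+x\le e^x$, it also holds for $n$ independent observations with density $f$.

For the Aalen model, write $x=(t,z)$, where $t$ is time and $z\in[0,1]^{d-1}$ is the mark of an event. The mark is absent if $d=1$. Let $N$ be a nonexplosive marked counting process with intensity $Y(t,z)\alpha(t,z)$, where $\alpha$ is integrable and $Y$ is predictable. Suppose that $Y\ge y_0$ for a constant $y_0>0$, and set

$$
w=y_0/Y,\qquad d\nu=w\,dN,\qquad u=y_0\alpha. \tag{2.3}
$$

Thus $\nu/y_0$ is the Nelson–Aalen measure. Convexity gives $(e^{w\varphi}-1)Y\alpha\le(e^\varphi-1)u$, so (2.1) follows from the exponential supermartingale of $\int w\varphi\,dN$. The exposure may depend on the past in any way.

The inequality $Y\ge y_0$ may hold only on some event. In that case, replace $\nu$ on the region $\{Y<y_0\}$ by an independent Poisson process of intensity $u$. The new measure satisfies Assumption A and agrees with $\nu$ on the event. Our upper bounds then apply to the loss multiplied by the indicator of that event.

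### 2.2 *The penalty functional*

Let $v_d$ be the volume of the unit ball and $\mathcal F\theta(\omega)=\int e^{-i\omega\cdot x}\theta(x)dx$. Put

$$
p(\omega)=v_d|\omega|^d/(2\pi)^d,\qquad \|\theta\|_*^2=(2\pi)^{-d}\int p\,|\mathcal F\theta|^2 .
$$

This dilation-invariant seminorm defines $\dot H^{d/2}(\mathbb R^d)$, a space of functions modulo constants. The restrictions of its elements to $D$ form $\Theta=H^{d/2}(D)$. Let $J(\theta)$ be the least value of $\|\cdot\|_*^2$ among extensions of $\theta$, and let $J(\cdot,\cdot)$ be the associated bilinear form. For $d=1$ and $d=2$, respectively,

$$
\|\theta\|_*^2=\frac1{2\pi^2}\iint\frac{(\theta(x)-\theta(y))^2}{(x-y)^2}dx\,dy,\qquad \|\theta\|_*^2=\frac1{4\pi}\int|\nabla\theta|^2 .
$$

Set $V(\theta)=0$ for $d\le2$ and $V(\theta)=\int_D|\nabla\theta|^d$ for $d\ge3$. Sobolev's inequality gives $V\le CJ^{d/2}$. By Trudinger's inequality, $\int_De^{a|\theta|}$ is bounded on bounded subsets of $\Theta$ for every $a>0$ (Adams and Hedberg (1996)).

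Define the logarithmic potential and energy by

$$
G\eta(x)=-d\int\log|x-y|\,\eta(dy),\qquad I(\eta)=\int G\eta\,d\eta .
$$

On neutral measures, $G$ is the Fourier multiplier $1/p$. If $\eta$ has finite entropy on $D$, then $G\eta$ is bounded on $D$. If $\eta$ is also neutral, then $G\eta\in\Theta$, and Plancherel's formula gives

$$
J(G\eta,\theta)=\int\theta\eta,\qquad \Big(\int\theta\eta\Big)^2\le J(\theta)I(\eta)\qquad(\theta\in\Theta). \tag{2.4}
$$

Conversely, suppose that an integrable $R$ satisfies $(\int R\eta)^2\le Z\,I(\eta)$ for all bounded neutral $\eta$. Then Riesz's theorem shows that $R\in\Theta$ and $J(R)\le Z$.

## 3. A penalized likelihood method at the critical order

### 3.1 *The basic principle*

Consider the criterion

$$
A(\theta)=\int_De^\theta-\int\theta\,d\nu+\frac k2J(\theta). \tag{3.1}
$$

Under (2.3), the first two terms are the weighted negative log likelihood of Antoniadis (1989), up to normalization. The functional $A$ is unbounded below on smooth functions. Its formal Euler equation still makes sense:

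$$
\log\hat u=c+k^{-1}G(\nu-\hat u),\qquad \int\hat u=\nu(D), \tag{3.2}
$$

where $c$ is a free constant. We define $\hat u$ as the solution with finite entropy, and put $\hat f=\hat u/n$. If $\nu=0$, we set $\hat u=0$.

### 3.2 *Existence of the estimator*

Let $\nu_h$ be the binned measure obtained by spreading each atom uniformly over a cube of side $h$ that contains it and lies in $D$.

THEOREM 3.1. *Let $\nu\ne0$. Equation (3.2) has a solution with finite entropy if and only if $k>\max_i a_i$, and this solution is unique. In that case, criterion (3.1) with $\nu_h$ in place of $\nu$ has a unique minimizer $\theta_h\in\Theta$, and $H(e^{\theta_h},\hat u)\to0$ as $h\to0$.*

PROOF. If $\hat u$ has finite entropy, then $G\hat u$ is bounded. Hence $\hat u$ lies between two positive multiples of $\prod_i|x-X_i|^{-da_i/k}$. Integrability forces $k>\max a_i$.

Assume this condition. Let $\nu_0$ be the constant density $\nu(D)$, and put $\theta_*=G(\nu-\nu_0)/k$. The function $e^{\theta_*}$ is bounded away from zero and belongs to $L^a$ for some $a>1$. Consider

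$$
v\longmapsto\int e^{\theta_*+v}-\nu(D)\int v+\frac k2J(v),\qquad v\in\Theta.
$$

This functional is strictly convex. It is continuous and Gateaux differentiable by Trudinger's inequality, and coercive by Jensen's inequality. Its minimizer satisfies

$$
kJ(v,\chi)=\int\chi(\nu_0-e^{\theta_*+v})\qquad(\chi\in\Theta).
$$

The function $\hat u=e^{\theta_*+v}$ lies in $L^{a'}$ for some $a'>1$. Taking $\chi=1$, and then using (2.4), shows that it solves (3.2).

The same construction applies to $\nu_h$ and gives a solution $\hat u_h$. Its logarithm belongs to $\Theta$ and satisfies the Euler equation of the strictly convex binned criterion. It is therefore the unique minimizer $\theta_h$.

Put $z=\log(\hat u_h/\hat u)$ and $b_h=G(\nu_h-\nu)/k$. Subtract the two equations and integrate against $\hat u_h-\hat u$. Since $I\ge0$,

$$
\int\hat u(e^z-1)z\le\int\hat u(e^z-1)b_h .
$$

For all real $z,b$ we have $(e^z-1)b\le\frac12(e^z-1)z+(e^{2b}-1)b$, as one sees by separating the cases $|z|\ge2|b|$ and $|z|<2|b|$. Also $(e^z-1)z\ge4(e^{z/2}-1)^2$. Therefore

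$$
2H^2(\hat u_h,\hat u)\le\int\hat u(e^{2b_h}-1)b_h .
$$

For fixed data, the functions $b_h$ are uniformly bounded above and tend to zero almost everywhere. Their absolute values are dominated by a multiple of $1+\sum_i|\log|x-X_i||$. Hence the right side tends to zero. The same calculation for two solutions of (3.2), with $b_h=0$, proves uniqueness. □

## 4. Risk bounds

Assumption A is in force, and $1<k\le n$.

### 4.1 *Some useful facts*

We repeatedly use Young's inequality

$$
sF\le s\log(s/b)-s+be^F\qquad(s\ge0,\ b>0,\ F\in\mathbb R). \tag{4.1}
$$

The first lemma takes the place of the usual linearization. It requires no preliminary bound on the estimator.

LEMMA 4.1. *Let $g\ge0$ have finite entropy and mass $\nu(D)$. Let $v\in\Theta$ and $\varphi=v+G(\nu-g)/k$. Then*

$$
K(g,\hat u)\le K(g,e^\varphi)+\tfrac k4J(v).
$$

PROOF. We may assume $\nu\ne0$. Put $\eta=g-\hat u$. By (3.2), $\varphi-\log\hat u=v-c-G\eta/k$. All integrals below are finite, and

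$$
K(g,\hat u)+K(\hat u,e^\varphi)-K(g,e^\varphi)=\int\eta(\varphi-\log\hat u)=\int v\eta-\frac{I(\eta)}k .
$$

By (2.4), the last expression is at most $kJ(v)/4$. □

Until the end of the proof of Theorem 4.1, fix $\theta\in\Theta$. Write $q=e^\theta$, and suppose that $K_0=K(u,q)<\infty$.

LEMMA 4.2. *There are boxes $B_1,\dots,B_M\subset D$ that cover $D$, have side ratios at most 2, and overlap at most $L=L(d)$ times, such that*

$$
M\le C\{n/k+K_0+J(\theta)+V(\theta)\},\qquad u(B_j)\le k,\qquad \int_{B_j}q^2\le Ck^2/|B_j| .
$$

PROOF. Put $e_\theta=|\nabla\theta|^d$ if $d\ge2$. If $d=1$, put $e_\theta(x)=\int_D(\theta(x)-\theta(y))^2(x-y)^{-2}dy$. For a small constant $\epsilon_0=\epsilon_0(d)$, let

$$
\mu=(u+q)/k+e_\theta/\epsilon_0 .
$$

Then $\mu(D)\ge1$. For each $x\in D$, choose $s\in(0,1]$ such that $D\cap(x+[-s,s]^d)$ has $\mu$-mass one. The sides of this box lie between $s$ and $2s$. Besicovitch's covering theorem gives a subcover of multiplicity at most $L$, so $M\le L\mu(D)$. Since $H^2\le K$, we have $\int q\le2n+2K_0$. The bound on $M$ follows, and clearly $u(B_j)\le k$ and $q(B_j)\le k$.

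On every dyadic sub-box of $B_j$, the mean oscillation of $\theta$ is at most $C\epsilon_0^{1/\max(2,d)}$. This is Poincaré's inequality for $d\ge2$ and the Schwarz inequality for $d=1$. Let $\bar\theta_j$ be the mean of $\theta$ on $B_j$. For small $\epsilon_0$, the John–Nirenberg inequality gives $\int_{B_j}q^2\le C|B_j|e^{2\bar\theta_j}$. Jensen's inequality gives $e^{\bar\theta_j}\le k/|B_j|$. □

Partition $D$ into measurable sets $Q_j\subset B_j$, and discard those with $u(Q_j)=0$. Write $\rho_j=\operatorname{diam}B_j$ and $b_j=k/|B_j|$, so that $b_j\rho_j^d\le Ck$. Let $K_j$ be the part of the integral $K_0$ over $Q_j$.

We have $\int_{Q_j}u\log_+(u/q)\le K_j+k$. Inequality (4.1), with $s=u$, $b=q$ and $F=\log_+(q/b_j)$, gives $\int_{Q_j}u\log_+(q/b_j)\le K_j+\int_{B_j}q^2/b_j$. Hence

$$
\int_{Q_j}u\log_+(u/b_j)\le2K_j+Ck. \tag{4.2}
$$

In particular, $u$ has finite entropy. Another use of (4.1), now with $b=b_j$, shows that

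$$
\int_{B_j}e^F\le C|B_j|\quad\Longrightarrow\quad\int_{Q_j}uF\le C(K_j+k). \tag{4.3}
$$

### 4.2 *Approximation of the estimator*

We now construct a pair $(g,\varphi)$ for Lemma 4.1. It may depend on $u$, since it is used only in the proof.

Let $\gamma(s)$ be the proportion of volume shared by two balls of diameter one whose centres are at distance $s$. Then $0\le\gamma\le1$, $\gamma(s)=0$ for $s\ge1$, and $1-\gamma(s)\le Cs$. For finite signed measures, define

$$
\langle\eta,\eta'\rangle_t=\iint\gamma\Big(\frac{|x-y|}t\Big)\eta(dx)\eta'(dy)
=\frac{\int\eta(B(z,t/2))\,\eta'(B(z,t/2))\,dz}{v_d(t/2)^d}. \tag{4.4}
$$

For neutral $\eta$, Frullani's formula gives

$$
G\eta(x)=d\int_0^\infty\langle\delta_x,\eta\rangle_t\frac{dt}t\quad\text{a.e.},\qquad I(\eta)=d\int_0^\infty\|\eta\|_t^2\frac{dt}t , \tag{4.5}
$$

where the second identity is needed only for bounded $\eta$.

Let $\pi_j=u1_{Q_j}/u(Q_j)$. For $y\in Q_j$, put $\pi_y=\pi_j$ and

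$$
r(y)=\min\{\operatorname{dist}(y,\partial B_j),\,(k/u(y))^{1/d}\},\qquad
\psi_y(x)=d\int_0^{r(y)}\gamma\Big(\frac{|x-y|}t\Big)\frac{dt}t .
$$

Thus $\psi_y$ is supported in $B_j$, and $0\le\psi_y(x)\le d\log_+(r(y)/|x-y|)$. Define

$$
g=\sum_j\nu(Q_j)\pi_j,\qquad U=\frac1k\int\psi_y\,\xi(dy),\qquad R=kU-G(\nu-g). \tag{4.6}
$$

We shall take $\varphi=\theta+U$. The function $U$ carries the singularities at the events, while $g$ cancels the noise at long range. The next lemma bounds what remains.

LEMMA 4.3. *Almost surely $R\in\Theta$, and $EJ(R)\le C(kM+K_0)$.*

PROOF. Since $\int(\delta_y-\pi_y)u(y)dy=0$, we have $\nu-g=\int(\delta_y-\pi_y)\xi(dy)$. Therefore

$$
R(x)=-d\int_0^\infty\langle\delta_x,\sigma_t\rangle_t\frac{dt}t,\qquad
\sigma_t=\int(1_{\{t>r(y)\}}\delta_y-\pi_y)\,\xi(dy).
$$

Integrate against a bounded neutral $\eta$, and use the Schwarz inequality and (4.5). The converse to (2.4) gives $J(R)\le d\int_0^\infty\|\sigma_t\|_t^2dt/t$ whenever the right side is finite. Applying (2.2) to each ball in (4.4), we obtain

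$$
EJ(R)\le d\int u(y)\int_0^\infty\|1_{\{t>r(y)\}}\delta_y-\pi_y\|_t^2\,\frac{dt}t\,dy .
$$

Let $y\in Q_j$. For $t>\rho_j$, the squared norm is at most $\sup_{y'\in B_j}\|\delta_y-\delta_{y'}\|_t^2\le C\rho_j/t$. For $t\le\rho_j$, it is at most $1_{\{t>r(y)\}}+\|\pi_j\|_t^2$, because $\gamma\ge0$. The contribution of $Q_j$ is thus at most $d$ times

$$
Ck+\int_{Q_j}u(y)\log\frac{\rho_j}{r(y)}\,dy+\sup_{x\in B_j}\int_{Q_j}u(y)\log\frac{\rho_j}{|x-y|}\,dy .
$$

Moreover,

$$
\log\frac{\rho_j}{r(y)}\le\log\frac{\rho_j}{\operatorname{dist}(y,\partial B_j)}+\log_+\frac{u(y)}{b_j}+C .
$$

Use (4.2), and then (4.3) with $F=\frac12\log(\rho_j/\operatorname{dist}(y,\partial B_j))$ and with $F=\frac12\log(\rho_j/|x-y|)$. The contribution is at most $C(K_j+k)$. Summing over $j$ finishes the proof. □

Next put

$$
W(x)=\int\{e^{\psi_y(x)/k}-1-\psi_y(x)/k\}\,u(y)dy .
$$

Wherever $W(x)$ is finite, (2.1) and (2.2) give

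$$
Ee^{U(x)}\le e^{W(x)},\qquad EU(x)=0,\qquad EU(x)^2\le2W(x). \tag{4.7}
$$

LEMMA 4.4. *There is $k_0=k_0(d)$ such that, for $k\ge k_0$,*

$$
\int q(e^W-1)\le CM,\qquad\int uW\le K_0+CM .
$$

PROOF. Let $W_j$ be the contribution of $y\in Q_j$ to $W$. It vanishes outside $B_j$. Introduce the maximal function

$$
m_j(x)=\max\Big\{1,\ \sup_{s>0}\frac{u(Q_j\cap B(x,s))}{b_js^d}\Big\}.
$$

The Hardy–Littlewood inequality gives $|\{m_j>a\}|\le C|B_j|/a$ for $a\ge1$. Hence $\int_{B_j}m_j^{1/2}\le C|B_j|$.

Fix $x$ with $m_j(x)<\infty$. For $0<\tau\le1$, let $S_\tau=\{y\in Q_j:|x-y|<\tau r(y)\}$. By the definition of $r$, every $y\in S_\tau$ satisfies

$$
|x-y|<\tau\rho_j,\qquad u(y)\le k\tau^d|x-y|^{-d}.
$$

Split $S_\tau$ at distance $s_0=\tau\rho_jm_j(x)^{-1/d}$ from $x$. This gives

$$
u(S_\tau)\le m_j(x)b_js_0^d+k\tau^d\int_{s_0\le|z|<\tau\rho_j}|z|^{-d}dz\le Ck\tau^d\log(em_j(x)).
$$

Taking $\tau=e^{-s/d}$, we find

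$$
u\{y\in Q_j:\psi_y(x)>s\}\le Cke^{-s}\log(em_j(x)).
$$

Consequently,

$$
W_j(x)\le C\log(em_j(x))\int_0^\infty(e^{s/k}-1)e^{-s}ds=\frac{C\log(em_j(x))}{k-1}.
$$

For $k\ge2$ we thus have $LW_j\le(C_1/k)\log(em_j)$, with $C_1=C_1(d)$. Set $k_0=\max(2,4C_1)$. Since $a^t-1\le ta$ for $a\ge1$ and $0\le t\le1$,

$$
e^{LW_j}-1\le(4C_1/k)(em_j)^{1/4}1_{B_j}.
$$

At most $L$ of the $W_j$ are nonzero at any point, so $e^W-1\le\sum_j(e^{LW_j}-1)$. By Lemma 4.2,

$$
\int q(e^W-1)\le\frac Ck\sum_j\Big(\int_{B_j}q^2\Big)^{1/2}\Big(\int_{B_j}m_j^{1/2}\Big)^{1/2}\le CM .
$$

The second assertion follows from (4.1) with $s=u$, $b=q$ and $F=W$. □

### 4.3 *The main result*

THEOREM 4.1. *Under Assumption A, for $1<k\le n$ and every $\theta\in\Theta$,*

$$
EH^2(\hat u,u)\le C\Big\{\frac nk+K(u,e^\theta)+kJ(\theta)+V(\theta)\Big\},
$$

*where $C$ depends only on $d$.*

PROOF. We may assume $K_0<\infty$. Since $EH^2(\hat u,u)\le E\nu(D)+n=2n$, we may also assume $k\ge k_0$. Apply Lemma 4.1 with $g$ from (4.6) and $v=\theta+R/k$, so that $\varphi=\theta+U$. It gives

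$$
K(g,\hat u)\le K(g,qe^U)+\frac k2J(\theta)+\frac{J(R)}{2k}. \tag{4.8}
$$

Decompose

$$
K(g,qe^U)=K(g,u)+\int\{g\log(u/q)-u+q\}+\int q(e^U-1)-\int gU .
$$

The first term is at most $\sum_j\xi(Q_j)^2/u(Q_j)$, so its mean is at most $M$. The second has mean $K_0$, since $Eg=u$. The third has mean at most $CM$, by (4.7) and Lemma 4.4.

For the fourth term, note that $g-u=u\,\xi(Q_j)/u(Q_j)$ on $Q_j$. By (2.2), (4.7) and the Schwarz inequality,

$$
\Big|E\int gU\Big|\le\sum_ju(Q_j)^{-1/2}\int_{Q_j}u\sqrt{2W}\le\sum_j\Big(2\int_{Q_j}uW\Big)^{1/2}\le M+\int uW .
$$

Lemmas 4.3 and 4.4, inserted in (4.8), now yield

$$
EK(g,\hat u)\le C\{M+K_0+kJ(\theta)\}.
$$

Finally, $H^2(\hat u,u)\le2K(g,\hat u)+2K(g,u)$, and Lemma 4.2 bounds $M$. □

Replacing $\theta$ by $\theta+\log n$ and dividing by $n$ gives (1.1).

COROLLARY 4.1. *Let Assumption A hold, with $n\ge4$.*

(i) *If $f$ is fixed and has finite entropy, $k\to\infty$ and $k/n\to0$, then $EH^2(\hat f,f)\to0$.*

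(ii) *Let $1\le\Lambda\le n^{1/\max(1,d-1)}$ and $k=2\sqrt{n/\Lambda}$. Then $EH^2(\hat f,f)\le C\sqrt{\Lambda/n}$ whenever $J(\log f)\le\Lambda$. For Poisson or i.i.d. data, the minimax risk over this class is at least $C^{-1}\sqrt{\Lambda/n}$.*

(iii) *For i.i.d. data, a second sample of size $n$ can be used to choose $k$ so that*

$$
EH^2(\hat f,f)\le C\inf_{\theta\in\Theta}\Big\{K(f,e^\theta)+\sqrt{\frac{1+J(\theta)}n}+\frac{V(\theta)}n\Big\}.
$$

PROOF. For (i), truncate $\log f$ and approximate the result by uniformly bounded smooth functions. This makes $K(f,e^\theta)$ in (1.1) arbitrarily small.

The upper bound in (ii) follows from $V(\log f)\le C\Lambda^{d/2}\le C\sqrt{n\Lambda}$ when $d\ge3$, and from $V=0$ otherwise.

For the lower bound, divide $D$ into $M'\asymp\sqrt{n\Lambda}$ cubes, with side $h$ and centres $x_l$. Take a nonzero smooth odd function $\chi$ supported in $(-\frac12,\frac12)^d$. Consider the densities proportional to $e^\theta$, where

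$$
\theta=a\sum_l\pm\chi((x-x_l)/h),\qquad a^2=cM'/n .
$$

They share one normalizing constant. For small $c$,

$$
J(\theta)\le C\|\theta\|_2\|\nabla^d\theta\|_2\le Ca^2M'\le\Lambda .
$$

Each change of sign contributes an amount of order $a^2/M'=c/n$ to $H^2$. Assouad's lemma (Tsybakov (2009), Section 2.7) gives a lower bound of order $a^2$ in both models.

For (iii), we use selection by robust tests (Birgé (2006)). Given $\ell$ fixed densities and $n$ independent observations from $f$, this rule selects one whose squared Hellinger risk is at most a universal constant times $\min_jH^2(f_j,f)+(1+\log\ell)/n$. Apply it, conditionally on the first sample, to the estimators with $k=2,4,8,\ldots\le n$. Then optimize (1.1) over these values. □

## 5. Asymptotic normality

Consider a sequence of models (2.3) with $Y\ge y_0$, in which $f$ is fixed and $n\to\infty$.

ASSUMPTIONS B.

(i) The function $\log f$ belongs to $\Theta$ and is continuous on $D$.

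(ii) The weights $w$ converge uniformly in probability to a deterministic, continuous, positive function $\zeta$.

(iii) $k/\log n\to\infty$ and $k^2/n\to0$.

For a Poisson process, $w=\zeta=1$. Let $\Phi$ be the standard normal distribution function.

THEOREM 5.1. *Under Assumptions B,*

$$
\int_D\sup_{z}\Big|P\Big\{\sqrt{k/\zeta(x)}\,\log\frac{\hat u(x)}{u(x)}\le z\Big\}-\Phi(z)\Big|\,dx\longrightarrow0 .
$$

PROOF. We apply Lemma 4.1 with a more accurate pair $(g,\varphi)$. Constants may now depend on $f$.

*Step 1: the equivalent kernel.* Define $\Psi$ by $\mathcal F\Psi=1/(1+p)$. The image of the measure $(2\pi)^{-d}d\omega$ under $p$ is Lebesgue measure on $(0,\infty)$. Hence, in every dimension,

$$
\|\Psi\|_2^2=\int_0^\infty(1+s)^{-2}ds=1 .
$$

Let $\psi^0(x)=d\int_0^1\gamma(|x|/t)dt/t$. The Fourier transform of $\gamma(|\cdot|)$ is $O(|\omega|^{-d-1})$, so (4.5) gives $\mathcal F\psi^0=1/p+O(|\omega|^{-d-1})$ at infinity. Thus $\Psi-\psi^0\in H^{d/2}(\mathbb R^d)$. Given $\delta\in(0,1)$, choose $\psi\in\psi^0+C_c^\infty$ with

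$$
\|\psi-\Psi\|_2+\|\psi-\Psi\|_*\le\delta .
$$

Choose also $\kappa\in C_c^\infty$ with $\int\kappa=1$ and

$$
(2\pi)^{-d}\int(1+1/p)|\mathcal F\kappa-\mathcal F\Psi|^2\le\delta^2 .
$$

This is possible because the integral is finite for every test function of mass one, and neutral test functions are dense for this weighted norm. Since $\mathcal F\Psi=(1-\mathcal F\Psi)/p$, we obtain

$$
\|\psi-G(\delta_0-\kappa)\|_*\le2\delta,\qquad\|\psi-\kappa\|_2\le2\delta,\qquad\big|\|\kappa\|_2-1\big|\le\delta. \tag{5.1}
$$

*Step 2: the approximation.* Redefine

$$
r(y)=(k/u(y))^{1/d},\qquad\psi_y=\psi\Big(\frac{\cdot-y}{r(y)}\Big),\qquad\kappa_y=r(y)^{-d}\kappa\Big(\frac{\cdot-y}{r(y)}\Big).
$$

For $y$ in a boundary layer of volume $o(1)$, translate $\kappa_y$ by at most $C_\delta r(y)$ so that its support lies in $D$. Put

$$
U=\frac1k\int\psi_y\,\xi(dy),\qquad g=u+\int\kappa_y\,\xi(dy)=u(1+S),\qquad R=kU-G(\nu-g).
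$$

Then $\int g=\nu(D)$ and $R=\int\{\psi_y-G(\delta_y-\kappa_y)\}\xi(dy)$. By (5.1) and dilation invariance, the integrand has roughness $J$ at most $4\delta^2$ outside the layer. Inside the layer its roughness is at most $C_\delta$. Applying (2.2) in an orthonormal basis for $J$ gives

$$
EJ(R)\le(4\delta^2+o(1))n .
$$

The integrand defining $S(x)$ is bounded by $C_\delta/k$ and is supported on a set of $u$-mass at most $C_\delta k$. Hence (2.1) gives

$$
P\{|g(x)-u(x)|>\tfrac14\min u\}\le2e^{-c_\delta k}.
$$

On $\{\nu(D)\le2n\}$, the function $g-u$ has a Lipschitz constant bounded by a power of $n$. A union bound over a grid and B(iii) show that the event $\Omega=\{\sup|S|\le\frac12\}$ has probability tending to one.

For $k\ge4$, (2.1) also gives $Ee^{\sqrt k|S(x)|}+Ee^{\sqrt k|U(x)|}\le C_\delta$. Therefore

$$
E|S(x)|^3+E|U(x)|^3e^{|U(x)|}\le C_\delta k^{-3/2}.
$$

By (2.2), $kE(S(x)-U(x))^2\le C_\delta$. At each interior $x$, the substitution $y=x-r(x)z$ and the continuity of $f$ show that its upper limit is at most $\|\kappa-\psi\|_2^2\le4\delta^2$.

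On $\Omega$, Taylor's formula gives

$$
K(g,ue^U)\le\int u\{\tfrac12(S-U)^2+C|S|^3+|U|^3e^{|U|}\}.
$$

Apply Lemma 4.1 with $v=\log u+R/k$. Since $kJ(\log f)=o(n/k)$, the preceding bounds yield

$$
\limsup\ k\int_DE\Big[\Big(\sqrt{\hat u/u}-\sqrt{1+S}\Big)^2;\ \Omega\Big]dx\le C\delta^2. \tag{5.2}
$$

*Step 3: the limit law.* For interior $x$, the variable $\sqrt kS(x)$ is the terminal value of a martingale with jumps $O(k^{-1/2})$. Its predictable variation is

$$
k\int\frac{\kappa_y(x)^2}{u(x)^2}\,w(y)u(y)\,dy,
$$

which tends in probability to $\zeta(x)\|\kappa\|_2^2$. By the martingale central limit theorem, $\sqrt kS(x)$ is asymptotically centred normal with this variance.

Let $T(x)=2\sqrt k(\sqrt{\hat u(x)/u(x)}-1)$, and let $\beta_n(x)$ be the bounded Lipschitz distance between its law and $N(0,\zeta(x))$. Equations (5.1) and (5.2) give $\limsup\int\beta_n\le C\delta$. As $\delta$ is arbitrary, $\int\beta_n\to0$.

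Every subsequence therefore has a further subsequence along which $\beta_n\to0$ almost everywhere. Since $\sqrt k\log(\hat u/u)=2\sqrt k\log(1+T/(2\sqrt k))$, Pólya's theorem and dominated convergence finish the proof. □

*Remark.* For Poisson data under Assumptions B, the intervals $\hat u(x)\exp(\pm z/\sqrt k)$ have coverage tending to $2\Phi(z)-1$ in Lebesgue measure on $D$. No variance has to be estimated. We do not claim convergence at a prescribed point.

## 6. Examples

*Example 6.1.* (Censored lifetimes) Take i.i.d. lifetimes with hazard $\alpha$ and independent i.i.d. censoring times. Suppose that there is a positive probability of being at risk at time 1, and put $y_0=\frac12EY(1)$. Then $Y\ge y_0$ on $[0,1]$ except with probability at most $e^{-y_0/4}$. On this event Theorem 4.1 applies to $\hat\alpha=\hat u/y_0$, with no smoothness condition on the censoring distribution. The hazard may vanish on intervals and may be unbounded. For consistency, $\int_0^1\alpha\log_+\alpha<\infty$ suffices when $k\to\infty$ and $k/n\to0$.

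*Example 6.2.* (A burst on a flat background) Let $x_0$ be the centre of $D$. For $0<\epsilon\le\frac12$, let $f_\epsilon$ be the density proportional to

$$
\Big(\frac{|x-x_0|^2+\epsilon}{|x-x_0|^2+\epsilon^2}\Big)^d .
$$

As $\epsilon\to0$, the integral of this function over $B(x_0,\sqrt\epsilon)$ tends to $\int_{\mathbb R^d}(1+|z|^2)^{-d}dz$. Its integral over the rest of $D$ tends to 1. Hence there is $a\in(0,1)$ such that

$$
f_\epsilon(x)\to a\quad(x\ne x_0),\qquad\int_{B(x_0,\sqrt\epsilon)}f_\epsilon\to1-a. \tag{6.1}
$$

Up to an additive constant,

$$
\log f_\epsilon(x)=d\int_0^\infty(e^{-s\epsilon^2}-e^{-s\epsilon})\,e^{-s|x-x_0|^2}\frac{ds}s .
$$

The $\|\cdot\|_*$ inner product of the Gaussians with parameters $s$ and $s'$ is a constant times $(ss')^{d/2}(s+s')^{-d}$. Schur's test therefore gives $J(\log f_\epsilon)\le C\log(1/\epsilon)$. The same bound holds for $V$, because $|\nabla\log f_\epsilon|\le C/(\epsilon+|x-x_0|)$. By Theorem 4.1,

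$$
EH^2(\hat f,f_\epsilon)\le C\Big\{\frac1k+\frac{k\log(1/\epsilon)}n\Big\}. \tag{6.2}
$$

A suitable $k$ thus recovers both the burst and the background whenever $\log(1/\epsilon)=o(n)$.

We compare this with the other orders. By a *penalty of order* $m>0$ we mean a nonnegative quadratic form $J_m$ on $H^m(D)$ with two properties. First, $J_m+\|\cdot\|_2^2$ is equivalent to the squared Sobolev norm. Second, its null space consists of polynomials and contains the constants. Let $A_m$ be criterion (3.1) with $\lambda J_m$ in place of $kJ$.

THEOREM 6.1. (i) *Let $2m<d$, and fix $\nu\ne0$ and $\lambda>0$. If $\theta_h$ minimizes $A_m$ for the binned data $\nu_h$, then $e^{\theta_h}$ converges weakly to $\nu$ as $h\to0$.*

(ii) *Let $2m>d$. There are positive constants $b,c,n_0$, depending only on $d$ and $J_m$, with the following property. If $n\ge n_0$, $\epsilon\le n^{-b}$ and $\nu$ has at most $n^2$ atoms, then for every $\lambda>0$ any minimizer $\hat\theta$ of $A_m$ satisfies*

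$$
H^2(e^{\hat\theta},nf_\epsilon)\ge cn .
$$

PROOF. In both cases a minimizer $\theta$, for data $\nu$ or $\nu_h$, satisfies

$$
\lambda J_m(\theta,\chi)=\int\chi\,d\nu-\int\chi e^\theta \tag{6.3}
$$

for bounded $\chi\in H^m(D)$, with $\nu_h$ in place of $\nu$ for binned data. In particular, $\int e^\theta=\nu(D)$.

(i) Constants may depend on $\nu$, $\lambda$ and $J_m$. By (4.1), the first two terms of the binned criterion are at least $-\int\nu_h\log\nu_h\ge-C\log(1/h)$ for small $h$. Comparison with $\theta=0$ gives $J_m(\theta_h)\le C\log(1/h)$.

Take a smooth $\chi$ with $0\le\chi\le1$ that equals one on the bin of $X_i$, is supported within distance $Ch$ of $X_i$, and satisfies $J_m(\chi)\le Ch^{d-2m}$. Equation (6.3) gives $\int\chi e^{\theta_h}\to a_i$. These limits exhaust the total mass, which proves (i).

(ii) Constants may depend on $J_m$. Put $\tilde u=e^{\hat\theta}$, and suppose that $H^2(\tilde u,nf_\epsilon)<cn$. For small $c$ this implies

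$$
\|\tilde u-nf_\epsilon\|_1\le n\min\{a/8,(1-a)/4\}.
$$

For large $n$, (6.1) then gives $\nu(D)\le2n$ and

$$
\tilde u(B(x_0,\sqrt\epsilon))\ge(1-a)n/4, \tag{6.4}
$$

$$
na/4\le\tilde u\le2na\quad\text{on a set of volume at least }\tfrac12. \tag{6.5}
$$

The null space of $J_m$ is finite dimensional, and $J_m^{1/2}$ is equivalent to the $H^m$ norm on its $L^2$-orthogonal complement. Both facts follow from the compact embedding in $L^2$. Let $\chi$ be the component of $\hat\theta$ in that complement. Equation (6.3) and the Sobolev embedding give $\|\chi\|_{H^m}\le Cn/\lambda$.

By (6.5), the polynomial $\hat\theta-\chi$ is bounded by $C(\log n+n/\lambda)$ on a set of volume $\frac12$. The multivariate Remez inequality extends this bound to $D$. Thus $\|\hat\theta\|_{H^m}\le CT$, where $T=n(1+1/\lambda)$.

The space $H^m(D)$ embeds in a Hölder space of some exponent $\beta>0$. Hence $\tilde u\ge e^{-1}\max\tilde u$ on a set of volume at least $C^{-1}T^{-d/\beta}$. Since $\int\tilde u\le2n$,

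$$
\max\tilde u\le T^C. \tag{6.6}
$$

Suppose first that $\lambda<n^{-b_1}$, where $b_1$ is a large constant. Comparison with $\theta=0$ and (6.6) give $\lambda J_m(\hat\theta)\le Cn\log T$. Put $s=n^{-3/d}$. By mollifying the indicator of a neighbourhood of the atoms, we obtain a function $0\le\chi\le1$ that equals one at every atom, is supported within distance $s$ of the atoms, and satisfies $\|\chi\|_{H^m}\le Cs^{-\lceil m\rceil}$. By (6.3),

$$
\int(1-\chi)\tilde u\le C(\lambda n\log T)^{1/2}s^{-\lceil m\rceil}\le1
$$

if $b_1$ is large enough. The support of $\chi$ has volume at most $C/n$, so this contradicts (6.5).

If instead $\lambda\ge n^{-b_1}$, then (6.6) gives $\tilde u(B(x_0,\sqrt\epsilon))\le n^{C(1+b_1)}\epsilon^{d/2}\le1$ for $b$ large enough. This contradicts (6.4). □

Part (ii) is deterministic, so it covers every data-based choice of $\lambda$. With $\epsilon=n^{-b}$ and Poisson or i.i.d. data, the estimator of order $m>d/2$ is inconsistent. For the same sequence, (6.2) gives risk $O(\sqrt{\log n/n})$ at order $d/2$.

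## 7. General remarks

The advantage of the critical order lies in its handling of inhomogeneity. Theorem 4.1 does not exploit smoothness beyond order $d/2$. For a very smooth intensity of moderate range, higher orders give faster rates than the one proved here.

Three questions remain open. We do not know whether $V$ can be omitted for $d\ge3$, which would extend Corollary 4.1(ii) to all $\Lambda\le n$. Normality at a prescribed point appears to require a local version of Lemma 4.1. Finally, our proofs use the weighting of Antoniadis (1989), which makes the compensator of $\nu$ deterministic, and they do not cover the unweighted likelihood with a random exposure.
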